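# A Short Proof of Nondegeneracy for Inexact and Exact Penalty Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Inexact Penalty Decomposition (IPD) and Exact Penalty Decomposition (EPD) replace a nonconvex optimization problem with global variables by a master problem and independent subproblems. Call a minimizer nondegenerate if it satisfies the linear independence, strict complementarity, and second-order sufficient conditions. De Miguel proved that every nondegenerate minimizer of the original problem is the limit of a trajectory along which the subproblems and the locally defined master problem have nondegenerate minimizers. For EPD, the penalty parameter must exceed an explicit threshold.

We give one short proof for both algorithms. Their optimality conditions are instances of a single system of equations, and one inequality for its Jacobian yields the trajectory, the smoothness of the master problem, and its positive curvature. No result on penalty trajectories, barrier trajectories, or sensitivity is assumed. The proof needs two continuous derivatives instead of three, and its lower bound on the master Hessian is uniform as the trajectory approaches its limit.

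## 1 Introduction

When several systems share only a few variables, each can be optimized separately while a master problem chooses the shared values. Fast solvers can be used at both levels provided the resulting problems are smooth and nondegenerate. The main theorem of de Miguel's dissertation [dM01, Chapter 3] says that, near a nondegenerate minimizer and for suitable parameter values, IPD and EPD have these properties.

In Section 1.1 we state the problem, and in Section 1.2 we review earlier work. Section 1.3 explains what the new proof saves, and Section 1.4 outlines the rest of the paper.

### 1.1 Problem Statement

The Optimization Problem with Global Variables (OPGV) is

$$\min_{x,y}\ \sum_{i=1}^N F_i(x,y_i)\qquad\text{s.t.}\qquad c_i(x,y_i)\ge 0,\quad i=1{:}N. \tag{1.1}$$

Here $x\in\mathbb R^n$ is shared, $y_i\in\mathbb R^{n_i}$ belongs to the $i$th system, and $c_i$ takes values in $\mathbb R^{m_i}$. No convexity is assumed.

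Throughout, $(x^*,y^*)$ is a *nondegenerate minimizer* of (1.1), that is, a KKT point satisfying the LICQ, SCSC, and SOSC (see Appendix A). Near this point the $F_i$ and $c_i$ are of class $C^k$ with $k\ge2$. We write $\pi_i$ for the multiplier vector of $c_i$ and put

$$\nu_i^*=\nabla_x\big(F_i-\pi_i^Tc_i\big)(x^*,y_i^*),\qquad \nu^*=(\nu_1^*,\dots,\nu_N^*). \tag{1.2}$$

### 1.2 State of the Art

**Penalty decomposition.** Tammer [Tam87] analyzed the subproblems obtained by fixing $x$. He required the active constraint gradients to be independent with respect to the local variables alone. De Miguel [dM01] introduced IPD and EPD to dispense with this requirement; see also DeMiguel and Murray [DM06].

The proof in [dM01] consists of two parallel chains of eleven numbered results each. Each chain transfers the nondegeneracy conditions, one at a time, to an enlarged problem. It then takes the trajectory from Theorems 14 and 17 of Fiacco and McCormick [FM68], and the smooth subproblem solutions from their Theorem 6. A final second-derivative calculation treats the master problem.

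**Later analyses.** DeMiguel and Nogales [DN08] relate bilevel decomposition to interior-point methods that use Schur complements. Tu, Wächter, and Wei [TWW20] apply elastic barrier subproblems to power networks, quoting the trajectory theorem from earlier work. Lou, Luo, Wächter, and Wei [LLWW25] study barrier-smoothed two-stage problems and prove superlinear convergence while the barrier parameter decreases. That question lies beyond the theorem considered here.

**Tools.** The ingredients of our proof have earlier sources.

- Applying the implicit function theorem to perturbed primal-dual equations at parameter zero goes back to [FM68]. See [Ber82] for the quadratic penalty and [FG98] for primal-dual equations that combine penalty and barrier terms.
- The convexification in Lemma 3.2(b) is due to Finsler [Fin37] and Debreu [Deb52].
- The formula for the gradient of an optimal-value function is classical [Fia83].
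- De Marchi and Themelis [DT25] eliminate the auxiliary variables of a barrier-smoothed $\ell_1$ penalty by minimizing over them. We perform the analogous elimination in terms of multipliers.

We prove what we use from these sources.

### 1.3 Main Contributions

The theorem is de Miguel's. Our contribution is a proof, to our knowledge new, that rests on three simplifications.

1. We use the differences between the local copies of $x$ and their common target as coordinates. The OPGV is then a coordinate slice of the enlarged problem, so its nondegeneracy can be read off directly.
2. We express the slack and elastic variables through the multipliers. IPD and EPD then lead to equations of the same form, which remain smooth at the limiting parameter value.
3. We use one inequality, Lemma 3.2(c), three times. It replaces the trajectory theorems, the sensitivity theorem, and the separate curvature argument for the master problem.

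The result is a proof with three short lemmas. Its only outside inputs are the implicit function theorem and the textbook optimality conditions. The hypotheses are those of [dM01], with $C^3$ weakened to $C^2$.

### 1.4 Overview of Remaining Sections

Section 2 recalls the two algorithms. Section 3 states and proves the main result, Theorem 3.4. Section 4 discusses its limits, and Appendix A collects the standard definitions and facts.

## 2 Decomposition Algorithms

Both algorithms give system $i$ its own copy $x_i$ of the global variables and penalize its distance from a target $z$. The master problem is

$$\min_z\ F^*(z)=\sum_{i=1}^N F_i^*(z),$$

where $F_i^*(z)$ is the optimal value of the $i$th subproblem. A subproblem may have several local minimizers. As in [dM01], $F_i^*$ is therefore evaluated along a local branch of them, which Theorem 3.4 identifies.

### 2.1 Inexact Penalty Decomposition

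The $i$th IPD subproblem is

$$\min_{x_i,y_i}\ F_i(x_i,y_i)+\gamma\|x_i-z\|^2\qquad\text{s.t.}\qquad c_i(x_i,y_i)\ge0,$$

where $\|\cdot\|$ is the Euclidean norm. The penalty parameter $\gamma$ tends to infinity, and we set $\varepsilon=1/(2\gamma)$.

### 2.2 Exact Penalty Decomposition

The $i$th EPD subproblem is

$$\begin{aligned}\min_{x_i,y_i,r_i,s_i,t_i}\quad&F_i(x_i,y_i)+\gamma e^T(s_i+t_i)-\mu\,\phi(r_i,s_i,t_i)\\ \text{s.t.}\quad&c_i(x_i,y_i)-r_i=0,\qquad x_i+s_i-t_i=z.\end{aligned}$$

Here $e$ is a vector of ones, and $\phi$ is the sum of the logarithms of all components of its arguments, which must be positive. The barrier parameter $\mu$ tends to zero, and we set $\varepsilon=\mu$. The penalty parameter is fixed and satisfies

$$\gamma>\|\nu^*\|_\infty, \tag{2.1}$$

which is the bound in [dM01, Corollary 3.24].

### 2.3 The Joint Problem

For either algorithm, the *joint problem* minimizes the sum of the subproblem objectives over $z$ and all subproblem variables, subject to all subproblem constraints. In [dM01] it is called the PISSP for IPD and the BISFP for EPD.

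We write its variables as $X=(z,X_1,\dots,X_N)$, where $X_i$ belongs to subproblem $i$. The OPGV minimizer corresponds to the point $X^*$ with $z=x_i=x^*$ and $y_i=y_i^*$. For EPD this point also has $r_i=c_i(x^*,y_i^*)$ and $s_i=t_i=0$.

## 3 Convergence Analysis

We show that for small $\varepsilon>0$ both algorithms have a solution near $X^*$ that is nondegenerate at both levels. Section 3.1 derives the common equations, Section 3.2 proves the theorem, and Section 3.3 records its consequence for convergence rates.

### 3.1 Derivation of a Common System

The system results from two manipulations: (i) a change to offset variables and (ii) elimination by multipliers.

#### Offset Variables

Replace $x_i$ by $d_i=x_i-z$. This invertible linear change is a translation when $z$ is fixed, so it preserves nondegeneracy in the joint problem and in the subproblems. Put

$$w=(z,y,d),\qquad w^*=(x^*,y^*,0),\qquad f(w)=\sum_{i=1}^N F_i(z+d_i,y_i).$$

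Split the components of the functions $c_i(z+d_i,y_i)$ into $a(w)$, those that vanish at $w^*$, and $b(w)$, those that are positive there. Let

$$g(w)=(a(w),d),\qquad p=(\lambda,\nu),$$

where $\lambda$ and $\nu$ are multipliers for $a$ and $d$. Let $p^*=(\lambda^*,\nu^*)$, where $\lambda^*$ lists the OPGV multipliers of the active constraints.

#### Elimination by Multipliers

Define a function $f_\varepsilon$, a map $h$, and an open set $P$ by the following table. Operations on vectors are componentwise.

| | $f_\varepsilon$ | $h(\lambda,\nu)$ | $P$ |
|---|---|---|---|
| IPD | $f$ | $(0,\ \nu)$ | $\lambda>0$ |
| EPD | $f-\varepsilon\sum_j\log b_j$ | $\left(-\dfrac1\lambda,\ \dfrac1{\gamma-\nu}-\dfrac1{\gamma+\nu}\right)$ | $\lambda>0,\ -\gamma<\nu<\gamma$ |

The SCSC and (2.1) give $p^*\in P$. On $P$, the Jacobian $D$ of $h$ is diagonal and nonnegative, and its diagonal entries corresponding to $\nu$ are positive.

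Let $L=f_\varepsilon(w)-p^Tg(w)$, let $H=\nabla^2_{ww}L$, and let $G$ be the Jacobian of $g$. The common system is

$$\nabla_{y,d}L=0,\qquad g(w)+\varepsilon h(p)=0, \tag{3.1}$$

$$\nabla_zL=0. \tag{3.2}$$

These equations are of class $C^{k-1}$ in $(w,p,\varepsilon)$ near $(w^*,p^*,0)$. The first lemma identifies them with the KKT conditions.

**Lemma 3.1** *Let $\varepsilon>0$ and $b(w)>0$. The KKT conditions of the $N$ subproblems at $z$ reduce to (3.1) with $p\in P$, except that IPD also permits $\lambda_j=0$, $a_j\ge0$ in place of $\lambda_j>0$, $a_j=0$. For EPD the eliminated variables are*

$$r=(r_a,r_b)=(a,b),\qquad s=\frac{\varepsilon}{\gamma-\nu},\qquad t=\frac{\varepsilon}{\gamma+\nu}. \tag{3.3}$$

*At such a point the Lagrangian $\Lambda$ of the joint problem satisfies $\nabla_z\Lambda=\nabla_zL$. Adding (3.2) therefore gives the KKT conditions of the joint problem.*

**Proof:** For IPD the multipliers of $b$ vanish, so we may take

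$$\Lambda=f+\gamma\|d\|^2-\lambda^Ta.$$

Define $\nu=-2\gamma d$. This is the equation $d+\varepsilon\nu=0$, and it makes $\nabla_w\Lambda=\nabla_wL$. The remaining conditions are $\lambda\ge0$, $a\ge0$, and $\lambda_ja_j=0$.

For EPD,

$$\Lambda=f+\gamma e^T(s+t)-\varepsilon\phi(r,s,t)-\lambda^T(a-r_a)-\beta^T(b-r_b)-\nu^T(d+s-t).$$

Stationarity in $r,s,t$ says that

$$\lambda=\varepsilon/r_a,\qquad \beta=\varepsilon/r_b,\qquad \gamma-\nu=\varepsilon/s,\qquad \gamma+\nu=\varepsilon/t. \tag{3.4}$$

Thus $r_a,s,t>0$ means $p\in P$, and the constraints $a-r_a=0$ and $d+s-t=0$ become $g+\varepsilon h(p)=0$. The constraint $r_b=b$ gives $\beta=\varepsilon/b$, so again $\nabla_w\Lambda=\nabla_wL$. ■

### 3.2 IPD and EPD Nondegeneracy

We first derive the basic inequality from the nondegeneracy of the OPGV. We then check that nearby solutions of (3.1) are nondegenerate minimizers, and finally we construct those solutions.

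**Lemma 3.2** *There are $\rho,\kappa>0$ and an open neighborhood $\mathcal N$ of $(w^*,p^*,0)$ on which $b>0$, $p\in P$, and the following hold.*

*(a) Both $G$ and the Jacobian of $a$ with respect to $(y,d)$ have full row rank.*

*(b) $u^THu+\rho\|Gu\|^2\ge\kappa\|u\|^2$ for all $u$.*

*(c) If $\varepsilon\ge0$ and $Gu+\varepsilon Dq=0$, then*

$$u^T(Hu-G^Tq)\ge\kappa\|u\|^2. \tag{3.5}$$

**Proof:** By continuity, it suffices to prove (a) and (b) at $(w^*,p^*,0)$ and then decrease $\kappa$. At that point

$$G=\begin{pmatrix}J&*\\0&I\end{pmatrix},$$

where $J$ is the Jacobian of the active OPGV constraints. Up to column order, the Jacobian of $a$ with respect to $(y,d)$ is block diagonal. Its $i$th block consists of the rows of $J$ from system $i$, with some zero columns removed. So the LICQ gives (a).

The null vectors of $G$ are the vectors $(\tau,0)$ with $J\tau=0$, and the $(z,y)$ block of $H$ is the Hessian of the OPGV Lagrangian. By the SOSC, $H$ is positive definite on the null space of $G$. Suppose that for every $\rho=1,2,\dots$ some unit vector satisfied $u^THu+\rho\|Gu\|^2\le0$. A cluster point of these vectors would have $Gu=0$ and $u^THu\le0$, a contradiction. This proves (b).

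For (c), shrink $\mathcal N$ so that the entries of $\rho\varepsilon D$ are at most one. Then

$$-u^TG^Tq=\varepsilon q^TDq\ge\rho\|\varepsilon Dq\|^2=\rho\|Gu\|^2,$$

and (b) applies. ■

The next lemma holds because the penalty and barrier terms supply more curvature than the term $\rho\|Gu\|^2$ in (b).

**Lemma 3.3** *If $\mathcal N$ is small enough, every solution of (3.1) in $\mathcal N$ with $\varepsilon>0$ gives a nondegenerate minimizer of each subproblem. If it also solves (3.2), it gives a nondegenerate minimizer of the joint problem.*

**Proof:** Lemma 3.1 gives the KKT conditions. For IPD the active constraints are $a$, so the SCSC and LICQ follow from $\lambda>0$ and Lemma 3.2(a). For EPD all constraints are equalities, and each contains a component of $r$ or $s$ that occurs in no other. So both conditions hold there too.

For the SOSC, take a nonzero direction orthogonal to the active constraint gradients of the joint problem. Let $u$ be its $w$-part and $Q$ the second derivative of $\Lambda$ along it. Tangent directions of a subproblem are the special case in which only that subproblem's variables move. It therefore suffices to show that $Q>0$.

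For IPD we have $Gu=(0,u_d)$, so $Q=u^THu+\|Gu\|^2/\varepsilon$. This is positive by Lemma 3.2(b) once $\varepsilon\le1/\rho$.

For EPD write the direction as $(u,r',s',t')$. Then $Gu=(r_a',\,t'-s')$, and $r_b'$ is the derivative of $b$ along $u$. The terms of $Q$ coming from $b$ and $r_b$ add up to the second derivative of $-\varepsilon\sum_j\log b_j$ along $u$, which is included in $u^THu$. Hence

$$Q=u^THu+\varepsilon\big(\|r_a'/r_a\|^2+\|s'/s\|^2+\|t'/t\|^2\big). \tag{3.6}$$

By (3.4), the weights $\varepsilon/r_a^2$, $\varepsilon/s^2$, $\varepsilon/t^2$ equal $\lambda^2/\varepsilon$, $(\gamma-\nu)^2/\varepsilon$, $(\gamma+\nu)^2/\varepsilon$. Since $p^*\in P$, they all exceed $2\rho$ when $\mathcal N$ is small. Using $\|t'-s'\|^2\le2\|s'\|^2+2\|t'\|^2$, we obtain

$$Q\ge u^THu+\rho\|Gu\|^2\ge\kappa\|u\|^2.$$

This settles the case $u\ne0$. If $u=0$, then $r'=0$ and $(s',t')\ne0$, so (3.6) is again positive. ■

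We can now state and prove the main theorem.

**Theorem 3.4** *Let $(x^*,y^*)$ be a nondegenerate OPGV minimizer near which the $F_i$ and $c_i$ are $C^k$, $k\ge2$. Consider IPD with $\varepsilon=1/(2\gamma)$, or EPD with $\varepsilon=\mu$ and fixed $\gamma>\|\nu^*\|_\infty$. There are $\varepsilon_0,\kappa>0$, a neighborhood $\mathcal U$ of $X^*$, and a $C^{k-1}$ trajectory*

$$X(\varepsilon)=\big(z(\varepsilon),X_1(\varepsilon),\dots,X_N(\varepsilon)\big),\qquad 0\le\varepsilon<\varepsilon_0,\qquad X(0)=X^*,$$

*such that the following hold for every $\varepsilon\in(0,\varepsilon_0)$.*

*(i) $X(\varepsilon)$ is a nondegenerate minimizer of the joint problem and is its only KKT point in $\mathcal U$.*

*(ii) $X_i(\varepsilon)$ is a nondegenerate minimizer of the $i$th subproblem at $z=z(\varepsilon)$.*

*(iii) There are neighborhoods of $z(\varepsilon)$ and $X_i(\varepsilon)$ such that, for each $z$ in the first, the $i$th subproblem has exactly one KKT point in the second. This point is a nondegenerate minimizer and is a $C^{k-1}$ function of $z$. The master objective $F^*$ defined by these minimizers is $C^k$.*

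*(iv) $\nabla F^*(z(\varepsilon))=0$ and $\nabla^2F^*(z(\varepsilon))\succeq\kappa I$. In particular, $z(\varepsilon)$ is a strict local minimizer of the master problem satisfying the SOSC.*

**Proof:** *Step 1 (Trajectory).* The point $(w^*,p^*,0)$ solves (3.1)–(3.2). Indeed, $g(w^*)=0$, the equation $\nabla_{z,y}L=0$ is OPGV stationarity, and $\nabla_dL=0$ is (1.2). The Jacobian of $(\nabla_wL,\ g+\varepsilon h)$ with respect to $(w,p)$ is the map

$$(u,q)\longmapsto\big(Hu-G^Tq,\ \ Gu+\varepsilon Dq\big).$$

At $(w^*,p^*,0)$, a null vector has $u=0$ by (3.5). Then $G^Tq=0$, so $q=0$ by Lemma 3.2(a). The implicit function theorem gives a $C^{k-1}$ solution $(w(\varepsilon),p(\varepsilon))$, which stays in $\mathcal N$ for small $\varepsilon$. This solution, with (3.3) in the case of EPD, defines $X(\varepsilon)$. Lemma 3.3 gives the nondegeneracy in (i) and (ii).

*Step 2 (Subproblems).* Fix a small $\varepsilon>0$ and regard $z$ as a parameter in (3.1). At $(w(\varepsilon),p(\varepsilon))$, a null vector of the Jacobian with respect to $(y,d,p)$ is a pair $(u,q)$ with

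$$u_z=0,\qquad (Hu-G^Tq)_{y,d}=0,\qquad Gu+\varepsilon Dq=0.$$

Again (3.5) gives $u=0$. Then $Dq=0$, so the $\nu$-part of $q$ vanishes, and the $\lambda$-part vanishes by Lemma 3.2(a). Hence (3.1) has a $C^{k-1}$ branch of solutions in $\mathcal N$ for $z$ near $z(\varepsilon)$. By Lemma 3.3, this branch consists of nondegenerate subproblem minimizers.

*Step 3 (Master problem).* Along the branch, every constraint appearing in $\Lambda$ holds with equality. So $F^*=\Lambda$ there, and the partial derivatives of $\Lambda$ with respect to the multipliers vanish. Those with respect to the subproblem variables vanish by stationarity. The chain rule and Lemma 3.1 give

$$\nabla F^*(z)=\nabla_z\Lambda=\nabla_zL. \tag{3.7}$$

The right side is $C^{k-1}$ along the branch, so $F^*$ is $C^k$. By (3.2), $\nabla F^*(z(\varepsilon))=0$.

Let $(u,q)$ be the derivative of $(w,p)$ along the branch at $z(\varepsilon)$ in a direction $v$, so that $u_z=v$. Differentiating (3.7) and (3.1) gives

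$$Hu-G^Tq=(\nabla^2F^*v,\,0,\,0),\qquad Gu+\varepsilon Dq=0.$$

A third use of (3.5) now proves (iv):

$$v^T\nabla^2F^*v=u^T(Hu-G^Tq)\ge\kappa\|u\|^2\ge\kappa\|v\|^2.$$

*Step 4 (Uniqueness).* In Steps 1 and 2, the implicit function theorem gives uniqueness among nearby pairs $(w,p)$. It remains to show that a KKT point with nearby $w$ has nearby $p$. This also forces $\lambda>0$, which excludes the exceptional case in Lemma 3.1.

For the joint problem, $\nabla_wL=0$ gives

$$p=(GG^T)^{-1}G\,\nabla f_\varepsilon(w), \tag{3.8}$$

which tends to $p^*$ as $(w,\varepsilon)\to(w^*,0)$. For the subproblems, $\varepsilon>0$ is fixed. The $d$-components of $g+\varepsilon h(p)=0$ determine $\nu$ continuously from $d$, because the corresponding components of $h$ are continuous and strictly increasing. Then $\nabla_{y,d}L=0$ determines $\lambda$ continuously from $w$, by Lemma 3.2(a). ■

**Remark 3.5** The LICQ holds at all feasible points with $w$ near $w^*$, so the uniqueness statements also apply to local minimizers. For $k=3$, the theorem contains the conclusions that [dM01] draws about the trajectories:

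| Theorem 3.4 | IPD in [dM01] | EPD in [dM01] |
|---|---|---|
| (i) | Theorem 3.11 | Theorem 3.29 |
| (ii) | Theorem 3.15 | Theorem 3.33 |
| (iii) | Lemma 3.16 | Lemma 3.34 |
| (iv) | Theorem 3.18 | Theorem 3.36 |

Any collection of subproblem minimizers is feasible for the joint problem. So (i) and (ii) also make $X(\varepsilon)$ a strict local IPD or EPD minimizer, as in [dM01, Lemmas 3.14 and 3.32].

The dissertation states its versions of (ii)–(iv) at any nondegenerate minimizer of the joint problem, whether or not $\varepsilon$ is small. The same steps cover that case.

**Proposition 3.6** *For any $\gamma>0$ (and $\mu>0$ for EPD), conclusions (ii)–(iv) hold at every nondegenerate minimizer of the joint problem near which the $F_i$ and $c_i$ are $C^k$, $k\ge2$. The constant $\kappa$ now depends on the minimizer and the parameters.*

**Proof:** Redefine $a$ as the components of the $c_i$ that vanish at this minimizer, and $b$ as the others. For EPD, $a$ is empty. The SCSC and Lemma 3.1 give $p\in P$. The Jacobian of $a$ with respect to $(y,d)$ has full row rank by the LICQ, because $a$ does not involve $z$ in the original variables. Restricting the SOSC to one block of variables now gives (ii).

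Suppose $Gu+\varepsilon Dq=0$. For IPD, $u$ is a tangent direction. For EPD, it becomes one when completed by the derivative $r'$ of $b$ along $u$ and by

$$s'=\varepsilon q/(\gamma-\nu)^2,\qquad t'=-\varepsilon q/(\gamma+\nu)^2.$$

In both cases the formulas for $Q$ in Lemma 3.3 give

$$Q=u^THu+\varepsilon q^TDq=u^T(Hu-G^Tq).$$

So the SOSC imply (3.5) at this point. Steps 2 and 3 and the subproblem part of Step 4 then apply. Here nondegeneracy persists along the branch by continuity, since the active set is constant. ■

### 3.3 Fast Local Convergence

Let $k=3$, as in [dM01], and fix $\varepsilon\in(0,\varepsilon_0)$. By Theorem 3.4, the master problem and the subproblems for $z$ near $z(\varepsilon)$ have nondegenerate minimizers and locally Lipschitz second derivatives.

These are the hypotheses of the classical rate theorems. Under them, Newton's method for an unconstrained problem converges quadratically from a sufficiently close starting point [OR70]. Sequential quadratic programming with exact Hessians, taking the nearest KKT point of each quadratic program, converges R-quadratically from a sufficiently close primal-dual starting point [Rob74].

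The first result applies to the master problem when $F^*$ is evaluated exactly on the branch in (iii). The second applies to the subproblems. This is the sense in which [dM01] calls IPD and EPD fast locally convergent.

## 4 Conclusions and Future Research

Near a nondegenerate minimizer, IPD and EPD both replace the equation $g(w)=0$ by $g(w)+\varepsilon h(p)=0$ with $h$ componentwise nondecreasing. This common form yields inequality (3.5), which does most of the work for both algorithms.

Two restrictions in Theorem 3.4 are inherent. First, the threshold in (2.1) cannot be lowered. If KKT points of the EPD joint problem tend to $X^*$ as $\mu\to0$, then (3.8) gives $\nu\to\nu^*$, and so $\gamma\ge\|\nu^*\|_\infty$.

Second, the neighborhoods in (iii) may shrink with $\varepsilon$. For the problem of minimizing $x$ subject to $x\ge0$, the IPD master objective is

$$F^*(z)=\begin{cases}z^2/(2\varepsilon),&z\le\varepsilon,\\ z-\varepsilon/2,&z\ge\varepsilon.\end{cases}$$

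Its second derivative jumps at distance $\varepsilon$ from the minimizer.

We have not treated global convergence or rates for varying $\varepsilon$. Because (3.1)–(3.2) remains regular at $\varepsilon=0$, it may be a convenient setting for carrying extrapolation steps such as those of [LLWW25] over to IPD.

## Appendix A: Optimality Conditions

Consider a problem with $C^2$ functions and constraints of the form "$\ge0$" or "$=0$". Its Lagrangian is the objective minus the sum of the constraints weighted by their multipliers. A *KKT point* is a feasible point with multipliers for which the Lagrangian is stationary, the inequality multipliers are nonnegative, and the inactive inequalities have zero multipliers. Equalities count as active.

**Definition A.1** A KKT point is a *nondegenerate minimizer* if the following hold.

- **LICQ** (linear independence): the active constraint gradients are linearly independent.
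- **SCSC** (strict complementarity): every active inequality has a positive multiplier.
- **SOSC** (second-order sufficiency): the Hessian of the Lagrangian is positive definite on the subspace orthogonal to the active constraint gradients.

Under the SCSC, this subspace is the tangent cone of [dM01, Definition A.12].

**Theorem A.2** (see [FM68]) *A local minimizer satisfying the LICQ is a KKT point. A KKT point satisfying the SCSC and SOSC is a strict local minimizer.*

**Theorem A.3 (Implicit function theorem)** *Let $\Psi(\xi,\theta)$ be $C^m$ near $(\bar\xi,\bar\theta)$, $m\ge1$. Suppose $\Psi(\bar\xi,\bar\theta)=0$ and the Jacobian with respect to $\xi$ is nonsingular there. Then there are neighborhoods of $\bar\theta$ and $\bar\xi$ such that, for each $\theta$ in the first, $\Psi(\xi,\theta)=0$ has exactly one solution $\xi$ in the second. This solution is a $C^m$ function of $\theta$.*
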